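# Optimal regret in both worlds for episodic MDPs with unknown transition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic Markov decision processes with horizon $L$, $S$ states, $A$ actions, unknown transition and bandit feedback. Jin, Huang and Luo (2021) gave a single algorithm with regret $\widetilde O((L+\sqrt A)S\sqrt{AT})$ for adversarial losses and $O(\log^2T)$ for stochastic losses. We make the leading terms of both guarantees optimal. Our algorithm has regret $\widetilde O(L\sqrt{SAT})$ in the adversarial world. In the stochastic world with corruption $C$, its regret is $O(U+\sqrt{UC}+\mathrm{poly}(L,S,A)\log T)$, where $U$ is the sum of $L^2\log T/\Delta(s,a)$ over the suboptimal pairs. This bound has a single logarithm and no separate minimum-gap term. The main component is a policy gradient method that observes only the total loss of each episode. It also determines the minimax regret of that feedback model under unknown transition, up to logarithmic and lower-order terms.

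## 1 Introduction

A learner interacts for $T$ episodes with a finite-horizon Markov decision process (MDP) whose transition is fixed and unknown. Her regret is her total loss minus that of the best fixed policy. The best possible regret grows like $\log T$ for stochastic losses and like $\sqrt T$ for adversarial losses. A *best-of-both-worlds* algorithm adapts to the two cases without being told which one holds.

Jin, Huang and Luo [1] gave the first such algorithm for unknown transition, and asked whether its bounds can be improved. Each world is now well understood on its own. The adversarial minimax rate $L\sqrt{SAT}$ was recently attained by Li and Tsuchiya [2] and by Zhang [3]. In the stochastic world, some MDPs with gaps $\Delta(s,a)$ force regret $\Omega(\sum L^2\log T/\Delta(s,a))$ [4]. To our knowledge, no best-of-both-worlds algorithm for unknown transition attains either rate.

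We attain both at once. The table omits gap-independent lower-order terms, and logarithms in the adversarial column. Sums run over suboptimal pairs.

| Bandit feedback | Adversarial | Stochastic |
|---|---|---|
| Jin, Huang and Luo [1] | $(L+\sqrt A)S\sqrt{AT}$ | $\sum\frac{(L^6S+L^4SA)\log^2T}{\Delta(s,a)}+\frac{(L^6S^2+L^3S^2A)\log^2T}{\Delta_{\min}}$ |
| Li and Tsuchiya [2], Zhang [3] | $L\sqrt{SAT}$ | no gap-dependent bound |
| **Theorem 4.2** | $L\sqrt{SAT}$ | $\sum\frac{L^2\log T}{\Delta(s,a)}$ |

Our stochastic bound holds against the best policy in hindsight, which [1] obtained only for known transition. We also obtain regret $\widetilde O(L^{3/2}\sqrt{SAT})$, with the same stochastic bound, under *aggregate* feedback, where only the total loss of an episode is revealed. This matches the lower bound of Lancewicki and Mansour [5]. The best earlier bound with $\sqrt S$ dependence was $\widetilde O(L^{11/4}\sqrt{SAT})$ [6].

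**Techniques.** There are three steps.

First, we analyze softmax policy gradient [7] through two potentials. The exponential of each logit controls the regret, and a weighted sum of the logits controls the cost of exploration. There are no restarts at doubling epochs, which are the source of the second logarithm in the leading term of [1].

Second, we correct the bias of a crude transition model by reapplying each gradient until its state is visited again. The remaining error is proportional to the movement of the policy. In the stochastic world the policy moves little, so this error is self-bounding.

Third, the algorithm computes a certificate of its own regret as it runs. When the certificate exceeds the minimax rate, we hand over to a minimax algorithm. The certificate pays for the handover, so the stochastic guarantee survives.

**Related work.** The best-of-both-worlds question, and the idea of switching once to an adversarial algorithm, go back to Bubeck and Slivkins [8]. The self-bounding argument is from [9, 10], and was brought to MDPs in [11]. Work on unknown transition after [1] includes [12–16]. As far as we know, each of these has at least a $\log^2T$ factor in its stochastic bound and is linear in $S$ in its adversarial bound.

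The closest result is that of Ito et al. [15]. They prove the leading worst-case and gap-dependent terms of our Theorem 4.1 when the transition is *known*. Our step sizes are modeled on their adaptive log-barrier rates. For purely stochastic losses, Xu, Ma and Du [17] removed the $S/\Delta_{\min}$ term when optimal actions are unique, with a higher power of $L$.

We borrow several other ideas:

- Estimating an inverse visitation probability by a waiting time, and spreading the update over the wait, is due to Kulkarni et al. [18], building on geometric resampling [19].
- Freezing each transition estimate after a fixed number of observations, and the observation that a fixed relative accuracy can suffice, are due to Li and Tsuchiya [2]. We also use their algorithm as a black box after the handover.
- Treating rarely visited states optimistically follows R-max [20] and the bonuses of [21, 6].

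## 2 Preliminaries

We use the model of [1]. The state set has $S$ elements and is partitioned into layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_L=\{s_L\}$. There are $A$ actions, and $T\ge2$ is known. The unknown transition $P$ moves from each layer to the next. A triple $e=(s,a,s')$ with $s,s'$ in consecutive layers is an *edge*, and $P(e)=P(s'|s,a)$. There are at most $S^2A$ edges. Sums over $s$ exclude $s_L$.

In episode $t$ the environment fixes a loss function $\ell_t$ with values in $[0,1]$. The learner runs a policy $\pi_t$ and sees the trajectory $(s^t_k,a^t_k)_{k<L}$. Under *bandit feedback* she also sees each $\ell_t(s^t_k,a^t_k)$. Under *aggregate feedback* she sees, besides the trajectory, only
$$c_t=\frac1L\sum_{k<L}\ell_t(s_k^t,a_k^t)\in[0,1].$$

The function $\ell_t$ may be random and may depend on earlier episodes. The environment is *oblivious*, as in [1], if it draws the whole sequence in advance. Let $\mathcal F_t$ contain everything determined before the trajectory of episode $t$, including $\ell_t$, and write $\mathbb E_t=\mathbb E[\cdot|\mathcal F_t]$.

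**Occupancy measures and regret.** Let $q^\pi(s,a)$ be the probability that $\pi$ visits $(s,a)$, and let $\ell_t(\pi)=\langle q^\pi,\ell_t\rangle$. Define
$$\mathcal L^\star=\min_\pi\mathbb E\sum_{t=1}^T\ell_t(\pi)\le LT,\qquad \mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\ell_t(\pi_t)-\mathcal L^\star,\qquad n(s,a)=\mathbb E\sum_{t=1}^Tq^{\pi_t}(s,a).$$
Let $Q_t,V_t$ be the value functions of $\pi_t$ under $P$ and $\ell_t$. The performance difference lemma [22] states that $\sum_{s,a}q^\pi(s,a)(Q_t(s,a)-V_t(s))=\ell_t(\pi)-\ell_t(\pi_t)$ for every $\pi$.

**The two worlds.** The adversarial world places no restriction on the losses. In the stochastic world there are a deterministic policy $\pi^\star$, gaps $\Delta(s,a)>0$ for $a\ne\pi^\star(s)$, and $C\ge0$, all unknown, such that
$$\mathrm{Reg}_T\ \ge\ \sum_s\sum_{a\neq\pi^\star(s)}n(s,a)\Delta(s,a)-C.\tag{1}$$
The condition of [1] has the regret against $\pi^\star$ on the left, so it implies (1). It covers i.i.d. losses with a unique optimal action in each state, where $C=0$ and $\Delta$ is the gap of the optimal $Q$-function. It also covers corrupted versions of such losses. We write
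$$\iota=\ln(4LS^2AT^2),\qquad U=\sum_s\sum_{a\ne\pi^\star(s)}\frac{L^2\iota}{\Delta(s,a)}.$$

## 3 Warm-up for Known Transition: Two Potentials for Policy Gradient

The learner keeps logits $\theta_t(s,a)$ and inverse step sizes $\beta_t(s,a)>0$. She sets
$$x_t(s,a)=\beta_t(s,a)e^{-\theta_t(s,a)},\qquad x_t(s)=\sum_ax_t(s,a),\qquad \pi_t(a|s)=\frac{x_t(s,a)}{x_t(s)}.\tag{2}$$
We interpret the normalizer $x_t(s)$ as the visitation probability that $s$ needs in order to learn.

Let $I_t(s)$ indicate a visit to $s$ in episode $t$, and let $p_t(s)=\mathbb E_tI_t(s)$. Let $\hat p_t(s)$ be the learner's estimate of $p_t(s)$, and put $r_t(s)=\hat p_t(s)/p_t(s)$, with $0/0=1$. With known transition, $\hat p_t=p_t$ and $r_t=1$. Section 4 changes $I_t$ and $\hat p_t$ and keeps all the other definitions of this section.

**Bonuses.** The set of *under-visited* states is
$$H_t=\{s\neq s_L:\ \hat p_t(s)<x_t(s)\}.$$
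For $-1\le k<L$, let $\nu_{t,k}$ be the first layer $j>k$ with $s_j^t\in H_t$, or $L$ if there is none. The bonus collected after layer $k$ is $b_{t,k}=2(L-\nu_{t,k})$. The bonus of the whole episode is $b_t=b_{t,-1}$.

For $s\in\mathcal S_k$, let $B_t(s,a)$ be the mean of $b_{t,k}$ when one starts from $(s,a)$ and follows $\pi_t$. Put $B_t(s)=2(L-k)$ if $s\in H_t$, and $B_t(s)=\sum_a\pi_t(a|s)B_t(s,a)$ otherwise. The advantage with bonus is
$$G_t(s,a)=\frac{Q_t(s,a)-V_t(s)}L-B_t(s,a)+B_t(s).$$
It satisfies $|G_t(s,a)|\le3L$.

**Gradients.** For $s\in\mathcal S_k$, define
$$\sigma_t(s,a)=I_t(s)\,\mathbf 1\{s\notin H_t\}\,\big(\mathbf 1\{a^t_k=a\}-\pi_t(a|s)\big)$$
and
$$g_t(s,a)=\frac1{\beta_t(s,a)}\times\begin{cases}\dfrac{x_t(s)}{\hat p_t(s)}\,\sigma_t(s,a)\,(c_t-b_{t,k}),&s\notin H_t,\\[3mm] I_t(s)\,\mathbf 1\{a_k^t=a\}\,(\nu_{t,k}-k),&s\in H_t.\end{cases}\tag{3}$$
The first case is a REINFORCE step. In the second, an under-visited state lowers the weight of the action it took, and thereby lowers $x_t(s)$.

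**Lemma 3.1.** *For every episode $t$, policy $\pi$ and pair $(s,a)$:*

*(a)* $\ell_t(\pi_t)-\ell_t(\pi)=L\big(\mathbb E_tb_t-\langle q^\pi,G_t\rangle\big)$.

*(b)* $r_t(s)\,\mathbb E_t\,g_t(s,a)\le e^{-\theta_t(s,a)}G_t(s,a)$.

*(c)* $\sum_a\beta_t(s,a)g_t(s,a)\ge0$. *If $I_t(s_k^t)=1$ for all $k<L$, then $\sum_{s,a}\beta_t(s,a)g_t(s,a)=b_t/2$.*

The proof is in Appendix A. The following informal calculation, which is not used in the proofs, shows what the lemma is for. Take $\theta_1=0$ and $\theta_{t+1}=\theta_t+g_t$, keep $\beta$ constant, and ignore second-order terms.

By (b), $e^{\theta_t}$ grows in expectation by at most $G_t$. Since it stays positive, $\mathbb E\sum_tG_t\ge-1$, and (a) bounds the regret by $L^2$ plus $L$ times the total bonus. By (c), the total bonus is $2\sum_{s,a}\beta\,\theta_{T+1}$. Finally, $\mathbb E\,\theta_{T+1}=O(\iota)$, because $\mathbb Ee^{\theta_t}$ grows at most linearly. Thus only one logarithm appears.

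## 4 Main Algorithms and Results

Fix $\kappa\in[1,L\sqrt S]$. The main choice is $\kappa=1$; larger values shrink the additive term $Z$ below and enlarge the leading term. Set
$$\gamma=\frac{\kappa}{LS},\qquad \beta_0=2^{14}\kappa L^2,\qquad m=\Big\lceil\frac{192L^2\iota}{\gamma^2}\Big\rceil,\qquad Z=\frac{L^6S^4A\,\iota}{\kappa^2}.$$

**A frozen transition model.** An edge $e=(s,a,s')$ becomes *known* at its $m$-th traversal. Its estimate is then fixed forever at $m/N_e$, where $N_e$ is the number of visits to $(s,a)$ up to and including that traversal. Let $\widehat P_t(e)$ be this estimate if $e$ is known at the start of episode $t$, and $0$ otherwise.

From now on, $I_t(s)$ indicates that episode $t$ reaches $s$ using only edges known at its start. We call this a *counted visit*. We estimate $p_t(s)=\mathbb E_tI_t(s)$ by
$$\hat p_t(s_0)=1,\qquad \hat p_t(s')=\sum_{s\in\mathcal S_k}\sum_a\hat p_t(s)\,\pi_t(a|s)\,\widehat P_t(s,a,s')\quad(s'\in\mathcal S_{k+1}).\tag{4}$$
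Both $p_t(s)$ and $\hat p_t(s)$ vanish exactly when no path of known edges leads to $s$.

**Reapplying gradients.** Lemma 3.1(b) calls for the update $r_tg_t$, but $r_t$ is unknown. We store the gradient of the last counted visit in $u_t$, and apply it with weight $\hat p_t(s)$ in every episode until the next counted visit. The wait lasts about $1/p_t(s)$ episodes, which supplies the missing factor.

An error arises when $r_t$ changes during the wait. To control it, we measure movement by $d_1=0$ and
$$d_t=\mathbf 1\{\widehat P_t\ne\widehat P_{t-1}\}+\sum_{s,a}\Big|\ln\frac{x_t(s,a)}{x_{t-1}(s,a)}\Big|\quad(t\ge2),\qquad \delta_t=\gamma\min\{1,d_t\}.\tag{5}$$

> **Algorithm 1.** Start with $\theta_1=u_1=0$ and $\beta_1=\beta_0$ at every pair. For $t=1,\dots,T$:
>
> 1. Compute $\pi_t$, $\hat p_t$, $H_t$ and $\delta_t$ from (2), (4) and (5).
> 2. Run $\pi_t$, observe the trajectory and $c_t$, and compute $g_t$ from (3).
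> 3. At every pair $(s,a)$, with arguments suppressed, set
> $$\lambda_t=16\big((\hat p_t+I_t)u_t^2+g_t^2\big)+\delta_t|u_t|,$$
> $$\theta_{t+1}=\theta_t+\hat p_tu_t-\lambda_t,\qquad u_{t+1}=(1-I_t)u_t+g_t,\qquad \beta_{t+1}=\beta_t+\frac{\kappa\, c_t|\sigma_t|}{\iota\,\beta_t}.$$
> 4. Update the edge counts and form $\widehat P_{t+1}$.

Each episode takes $O(S^2A)$ arithmetic operations.

**A certificate and a handover.** We will show that the observable quantity
$$\Gamma_t=Z+L\iota\sum_{s,a}\beta_t(s,a)$$
bounds the regret of Algorithm 1, in expectation and up to a constant. Let $\mathsf{ALG}$ be any algorithm with expected regret $O(R)$ on every MDP of the given size and every fixed sequence of $T$ losses.

> **Algorithm 2.** Play episode $t$ with Algorithm 1 as long as $\Gamma_t\le R$. At the first $t$ with $\Gamma_t>R$, start $\mathsf{ALG}$ afresh and use it for all remaining episodes.

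For bandit feedback and any fixed loss sequence, the main theorem of Li and Tsuchiya [2] gives an algorithm whose regret is, with probability at least $1-11\delta$,
$$O\Big(L\sqrt{SAT}\log^2\tfrac{SAT}\delta+L^2S^3A^2\max\{SA,L^2\}\log\tfrac{SA}\delta\Big).$$
With $\delta=1/(11T)$, it can serve as $\mathsf{ALG}$ with
$$R=L\sqrt{SAT}\,\iota^2+L^2S^3A^2\max\{SA,L^2\}\,\iota.\tag{6}$$

### 4.1 Main Best-of-both-worlds Results

All constants hidden by $O(\cdot)$ in this subsection and in the proofs are universal.

**Theorem 4.1.** *With aggregate feedback and unknown transition, Algorithm 1 always guarantees*
$$\mathrm{Reg}_T=O\big(L\sqrt{\kappa SA\mathcal L^\star\iota}+Z\big)=O\big(L^{3/2}\sqrt{\kappa SAT\iota}+Z\big).$$
*Under Condition (1) it also guarantees $\mathrm{Reg}_T=O(\kappa U+\sqrt{\kappa UC}+Z)$.*

**Theorem 4.2.** *In an oblivious environment, Algorithm 2 satisfies both bounds of Theorem 4.1, and also $\mathrm{Reg}_T=O(R)$. In particular, take bandit feedback, $\kappa=1$ and $R$ as in (6). Then it always guarantees*
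$$\mathrm{Reg}_T=O\big(L\sqrt{SAT}\,\iota^2+L^2S^3A^2\max\{SA,L^2\}\,\iota\big),$$
*and under Condition (1) it guarantees*
$$\mathrm{Reg}_T=O\big(U+\sqrt{UC}+L^6S^4A\,\iota\big),\qquad U=\sum_s\sum_{a\ne\pi^\star(s)}\frac{L^2\iota}{\Delta(s,a)}.$$

With $\kappa=1$, the leading adversarial terms match two lower bounds up to logarithms: $\Omega(L^{3/2}\sqrt{SAT})$ for aggregate feedback [5], and $\Omega(L\sqrt{SAT})$ for bandit feedback [23]. Here $S$ counts the states of all layers. The term $U$ matches, up to a constant, the lower bound on the instances of [4]. This is optimality among bounds that sum inverse gaps; a particular MDP may be easier.

Both algorithms also run with full information, so the full-information theorem of [1] is improved as well.

For $\kappa=1$ and large $S$, our additive term can exceed those of [1], which are $L^6S^3A^3\log^2T$ for bandit feedback and $L^4S^3A^2\log^2T$ for full information. The choice $\kappa=L\sqrt S$ avoids this. It gives $\kappa U=\sum L^3\sqrt S\,\iota/\Delta(s,a)$ and $Z=L^4S^3A\iota$. For $T\ge SA$, this improves every term of both stochastic bounds of [1].

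## 5 Analysis Sketch

This section states the steps. Complete proofs are in Appendices B and C.

Call episode $t$ *good* if $|\ln(\widehat P_t(e)/P(e))|\le\gamma/(8L)$ for every edge known at its start. This event belongs to $\mathcal F_t$. Since estimates are frozen, the good episodes form an initial segment. Put $r_0=r_1$.

**Lemma 5.1.** *With probability at least $1-1/(LT)$, all episodes are good. In a good episode, every state satisfies $r_t(s)\in[\frac12,2]$ and $|r_t(s)-r_{t-1}(s)|\le\delta_t$.*

We apply the two potentials of Section 3 to a corrected logit, which includes the part of the stored gradient that is still to be applied:
$$\phi_t(s,a)=\theta_t(s,a)+r_{t-1}(s)\,u_t(s,a).$$

**Lemma 5.2 (Exponential potential).** *In a good episode, every pair satisfies $\mathbb E_t\,e^{\phi_{t+1}(s,a)}\le e^{\phi_t(s,a)}+G_t(s,a)$.*

Call a random $\tau\in\{0,\dots,T\}$ *admissible* if $\{t\le\tau\}\in\mathcal F_t$ for all $t$.

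**Lemma 5.3 (Linear potential).** *If $\tau$ is admissible and all episodes $t\le\tau$ are good, then $L\,\mathbb E\sum_{t\le\tau}b_t=O(\mathbb E\,\Gamma_{\tau+1})$.*

Together with Lemma 3.1(a), these lemmas give the certificate.

**Proposition 5.4.** *For every admissible $\tau$ and every policy $\pi$, Algorithm 1 satisfies*
$$\mathbb E\sum_{t\le\tau}\big(\ell_t(\pi_t)-\ell_t(\pi)\big)=O(\mathbb E\,\Gamma_{\tau+1}).$$

The certificate is in turn bounded in terms of the regret.

**Lemma 5.5 (Self-bounding property).** *Suppose that a learner follows Algorithm 1 up to an admissible $\tau$ and plays arbitrarily afterwards. Then*
$$\mathbb E\,\Gamma_{\tau+1}=O\Big(Z+L\sqrt{\kappa SA\iota\,(\mathrm{Reg}_T+\mathcal L^\star)}\Big).$$
*Under Condition (1), also $\mathbb E\,\Gamma_{\tau+1}=O\big(Z+\sqrt{\kappa U(\mathrm{Reg}_T+C)}\big)$.*

Theorem 4.1 follows by taking $\tau=T$ and solving for $\mathrm{Reg}_T$. In Algorithm 2, a handover costs $O(R)$ and happens only when $\Gamma_{\tau+1}>R$. Its expected cost is therefore $O(\mathbb E\,\Gamma_{\tau+1})$, and the same argument gives Theorem 4.2.

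## 6 Conclusions

With unknown transition and bandit feedback, one algorithm attains both the minimax adversarial rate and the stochastic rate $\sum L^2\log T/\Delta(s,a)$. Three questions remain:

- Condition (1), like that of [1], singles out one optimal action in each state. We do not remove this assumption.
- The additive polynomial terms are large, and we have not optimized them or the numerical constants.
- Under bandit feedback, the last factor $\sqrt L$ in the adversarial bound is saved through the handover to [2]. A single update rule that achieves it would be preferable.

## Appendix A. Properties of the Gradient (Lemma 3.1)

The proof covers the definitions of $I_t$ in both Section 3 and Section 4. In both, $I_t(s)=1$ implies a visit to $s$, and $I_t(s)$ is determined by $\mathcal F_t$ and the trajectory up to its arrival in the layer of $s$. Also $\hat p_t=r_tp_t$.

**(a)** Put $B_t(s_L)=0$. Conditioning on the next state shows that $B_t(s,a)=\mathbb E_{s'\sim P(\cdot|s,a)}B_t(s')$. Likewise $B_t(s_0)=\mathbb E_tb_t$. Telescoping over the layers gives
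$$\sum_{s,a}q^\pi(s,a)\big(B_t(s)-B_t(s,a)\big)=\mathbb E_tb_t.$$
By the performance difference lemma, $\langle q^\pi,G_t\rangle=(\ell_t(\pi)-\ell_t(\pi_t))/L+\mathbb E_tb_t$. This is (a).

**(b)** Let $s\in\mathcal S_k$, and suppose first that $s\notin H_t$. Condition on $\mathcal F_t$ and on a prefix with $I_t(s)=1$, and let $y$ be the loss of this prefix. Given $a^t_k=a$, the mean of $c_t-b_{t,k}$ is $(y+Q_t(s,a))/L-B_t(s,a)$. Its average over $\pi_t(\cdot|s)$ is $(y+V_t(s))/L-B_t(s)$. The difference of the two is $G_t(s,a)$, whatever the prefix. Hence
$$\mathbb E_t\big[\sigma_t(s,a)(c_t-b_{t,k})\big]=p_t(s)\,\pi_t(a|s)\,G_t(s,a).$$
Since $x_t(s)\pi_t(a|s)/\beta_t(s,a)=e^{-\theta_t(s,a)}$, statement (b) holds with equality.

Now let $s\in H_t$, and let $f\ge1$ be the mean of $\nu_{t,k}-k$ starting from $(s,a)$. Then $B_t(s)-B_t(s,a)=2f$, so $G_t(s,a)\ge2f-1\ge f$. Using $\hat p_t(s)<x_t(s)$,
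$$r_t(s)\,\mathbb E_tg_t(s,a)=\frac{\hat p_t(s)\pi_t(a|s)f}{\beta_t(s,a)}\le e^{-\theta_t(s,a)}f\le e^{-\theta_t(s,a)}G_t(s,a).$$

**(c)** For $s\notin H_t$ the sum is zero, because $\sum_a\sigma_t(s,a)=0$. For $s\in H_t\cap\mathcal S_k$ it is $I_t(s)(\nu_{t,k}-k)\ge0$. If all visits are counted, these terms telescope along the under-visited states of the trajectory to $L-\nu_{t,-1}=b_t/2$. ∎

## Appendix B. The Regret Certificate under Unknown Transition

### B.1 Auxiliary Facts

We suppress the arguments $(s,a)$ when they are clear.

**(F1)** We have $x_t(s)/\hat p_t(s)\le1$ for $s\notin H_t$. Also $|c_t-b_{t,k}|\le2L$, $|\sigma_t|\le1$ and $\sum_a|\sigma_t|\le2$. Therefore
$$|g_t|,\ |u_t|\le 2L/\beta_0\le2^{-13},\qquad \sum_a\beta_t|g_t|\le4L.$$

**(F2)** We have $0\le\beta_{t+1}-\beta_t\le1$. So $\beta_{t+1}\le2\beta_t$ and $\beta_{T+1}\le\beta_0T$.

**(F3)** Let $j<t$ be the last counted visit to $s$ before episode $t$. Then $u_t(s,\cdot)=g_j(s,\cdot)$ and $\beta_t(s,\cdot)=\beta_{j+1}(s,\cdot)\le2\beta_j(s,\cdot)$. If there is no such $j$, then $u_t(s,\cdot)=0$. Distinct counted visits $t$ have distinct predecessors $j$. Hence, on every sample path and for every $\tau$,
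$$\sum_a\beta_t|u_t|\le8L,\qquad\sum_{t\le\tau}I_t|u_t|\le\sum_{t\le\tau}|g_t|,\qquad\sum_{t\le\tau}I_t\beta_tu_t^2\le2\sum_{t\le\tau}\beta_tg_t^2.$$

**(F4)** We have $\phi_1=0$. The update rules and $\hat p_t=r_tp_t$ give
$$\phi_{t+1}-\phi_t=(r_t-r_{t-1})u_t+r_t(p_t-I_t)u_t+r_tg_t-\lambda_t.\tag{7}$$
The second term on the right has conditional mean zero.

### B.2 Proof of Lemma 5.1

We use the following bound [24, Theorems 2.1 and 3.1]. Let $N$ be a sum of $m$ i.i.d. geometric variables on $\{1,2,\dots\}$. Then $\Pr[N\ge z\mathbb EN]\le e^{-m(z-1-\ln z)}$ for $z\ge1$, and the same bound holds for $\Pr[N\le z\mathbb EN]$ when $0<z\le1$.

Draw in advance an i.i.d. sequence of successors for each pair, and use its $j$-th entry at the $j$-th visit. Edges with $P(e)=0$ never become known. For any other edge, $N_e$ is a sum of $m$ geometric variables with mean $1/P(e)$.

Let $\varepsilon=\gamma/(8L)$. For $z=e^{\pm\varepsilon}$ we have $z-1-\ln z\ge\varepsilon^2/3$, and $m\varepsilon^2/3\ge\iota$. A union bound shows that some episode is not good with probability at most $2S^2Ae^{-\iota}\le1/(LT)$.

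Now let $t$ be good. If $p_t(s)>0$, let $\mu_t$ be the law of the path $\omega$ from $s_0$ to $s$, given $\mathcal F_t$ and $I_t(s)=1$. Expanding (4) over paths gives
$$r_t(s)=\mathbb E_{\omega\sim\mu_t}\prod_{e\in\omega}\frac{\widehat P_t(e)}{P(e)}.$$
Each product lies in $J=[e^{-\gamma/8},e^{\gamma/8}]$. This interval contains $1$, is contained in $[\frac12,2]$, and has length at most $\gamma/2$. Thus $r_t(s)\in J$, including when $p_t(s)=0$. The same holds for $r_{t-1}(s)$.

The bound on the difference is trivial for $t=1$. If $\widehat P_t\ne\widehat P_{t-1}$, it holds because $\delta_t=\gamma$. Otherwise the known paths and their products are the same in the two episodes. If there are no such paths, both ratios equal $1$.

In the remaining case, fix a state $s'$ and put $y(a)=\ln(x_t(s',a)/x_{t-1}(s',a))$. The change in $\ln x_t(s')$ lies between $\min y$ and $\max y$. So
$$\Big|\ln\frac{\pi_t(a|s')}{\pi_{t-1}(a|s')}\Big|\le\max y-\min y\le\sum_{a'}|y(a')|.$$
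The probability of each path therefore changes by a factor in $[e^{-d_t},e^{d_t}]$. It follows that $\mu_t\ge e^{-2d_t}\mu_{t-1}$, so their total variation distance is at most $\min\{1,2d_t\}$. Hence $|r_t(s)-r_{t-1}(s)|\le\frac\gamma2\min\{1,2d_t\}\le\delta_t$. ∎

### B.3 Proof of Lemma 5.2

Define
$$\xi=r_t(p_t-I_t)u_t+r_te^{-r_{t-1}u_t}g_t.$$
By (F1) and Lemma 5.1, $|\xi|\le\frac12$. Using $(p_t-I_t)^2\le p_t+I_t$ and $r_t^2p_t\le2\hat p_t$, we get
$$\xi^2\le8(\hat p_t+I_t)u_t^2+12g_t^2.$$
Since $|1-e^{-y}|\le2|y|$ for $|y|\le1$, and $g_t=I_tg_t$,
$$\big|r_t(1-e^{-r_{t-1}u_t})g_t\big|\le8I_t|u_t||g_t|\le4I_tu_t^2+4g_t^2.$$
Finally, $|(r_t-r_{t-1})u_t|\le\delta_t|u_t|$.

These three upper bounds sum to at most $\lambda_t$. So (7) gives $\phi_{t+1}-\phi_t\le\xi-\xi^2\le\ln(1+\xi)$. Therefore
$$\mathbb E_te^{\phi_{t+1}}\le e^{\phi_t}(1+\mathbb E_t\xi)=e^{\phi_t}+e^{\theta_t}r_t\,\mathbb E_tg_t\le e^{\phi_t}+G_t,$$
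where the last step is Lemma 3.1(b). ∎

Suppose that $\tau$ is admissible and all $t\le\tau$ are good. Multiplying by $\mathbf 1\{t\le\tau\}$ and summing over $t$ gives, at every pair,
$$0\le\mathbb E\,e^{\phi_{\tau+1}}\le1+\mathbb E\sum_{t\le\tau}G_t\le4LT.\tag{8}$$

### B.4 Proof of Lemma 5.3

In this proof, sums over $t$ run over $t\le\tau$. Define the finite quantities
$$X=\mathbb E\sum_tb_t,\qquad \Lambda=\iota\,\mathbb E\sum_{s,a}\beta_{\tau+1},\qquad D=\mathbb E\sum_td_t,$$
$$\Pi=\mathbb E\sum_{t,s,a}\beta_t\lambda_t,\qquad W=\mathbb E\sum_{t,s,a}\max\{|g_t|,\beta_tg_t^2\}.$$

**Step 1: the potential grows by at most $2\Lambda$.** At each pair, summation by parts gives
$$\sum_t\beta_t(\phi_{t+1}-\phi_t)=\beta_{\tau+1}\phi_{\tau+1}-\sum_t(\beta_{t+1}-\beta_t)\phi_{t+1}.$$
Suppose $\beta_{t+1}>\beta_t$. Then $s\notin H_t$, so $\beta_te^{-\theta_t}\le\hat p_t\le2$ and $\theta_t\ge\ln(\beta_0/2)\ge1$. By (F1), $|\phi_{t+1}-\theta_t|\le2|u_t|+\lambda_t+2|u_{t+1}|\le1$. So $\phi_{t+1}\ge0$, and the last sum above is nonnegative.

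Next, $y\le\iota+e^{y-\iota}$ for every real $y$. With (F2) and (8), this gives
$$\mathbb E[\beta_{\tau+1}\phi_{\tau+1}]\le\iota\,\mathbb E\beta_{\tau+1}+4LT^2\beta_0e^{-\iota}\le2\iota\,\mathbb E\beta_{\tau+1}.$$
Summing over pairs, $\mathbb E\sum_{t,s,a}\beta_t(\phi_{t+1}-\phi_t)\le2\Lambda$.

**Step 2: bonuses raise the potential.** In (7), the first term is at least $-\delta_t|u_t|\ge-\lambda_t$, and the second has conditional mean zero. Hence Step 1 gives
$$\mathbb E\sum_{t,s}r_t(s)\sum_a\beta_tg_t\le2\Lambda+2\Pi.$$
At most $mS^2A$ episodes traverse an edge that is unknown at their start, and each has $b_t\le2L$. In every other episode all visits are counted. By Lemma 3.1(c) and $r_t\ge\frac12$, the left side is at least $\frac14(X-2LmS^2A)$. Thus
$$X\le2LmS^2A+8\Lambda+8\Pi.\tag{9}$$

**Step 3: the size of the gradients.** We have $0\le b_{t,k}\le b_t\le2L$ and $c_t\in[0,1]$. So $|c_t-b_{t,k}|$ and its square are both at most $c_t+2Lb_t$. If $s^t_k\in H_t$, then $\nu_{t,k}-k\le b_t/2$, so this number and its square are both at most $2Lb_t$.

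An episode has at most $L$ counted visits, and $\sum_a|\sigma_t|\le2$ at each. By (3),
$$\sum_{s,a}\max\{|g_t|,\beta_tg_t^2\}\le\sum_{s,a}\frac{c_t|\sigma_t|}{\beta_t}+\frac{4L^2b_t}{\beta_0}.$$
Since $\kappa c_t|\sigma_t|/\beta_t=\iota(\beta_{t+1}-\beta_t)$, we obtain
$$\kappa W\le\Lambda+2^{-12}X.\tag{10}$$

The variables $u_t$, $\beta_t$ and $\mathbf 1\{t\le\tau\}$ are $\mathcal F_t$-measurable, and $\hat p_t\le2\,\mathbb E_tI_t$ in good episodes. So (F3) gives
$$\mathbb E\sum_{t,s,a}\hat p_t|u_t|\le2W,\qquad\mathbb E\sum_{t,s,a}(\hat p_t+I_t)\beta_tu_t^2\le6W.\tag{11}$$

**Step 4: the cost of movement.** By (F3), $\delta_t\sum_{s,a}\beta_t|u_t|\le8LS\gamma d_t=8\kappa d_t$. With (11) and the definition of $\lambda_t$, this yields
$$\Pi\le112W+8\kappa D.$$
The model $\widehat P_t$ changes at most $S^2A$ times. At each pair,
$$\Big|\ln\frac{x_{t+1}}{x_t}\Big|\le\frac{\beta_{t+1}-\beta_t}{\beta_0}+\hat p_t|u_t|+\lambda_t.$$
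Using (11) again,
$$D\le S^2A+2W+\frac{\Lambda+\Pi}{\beta_0}.$$
Since $\kappa\ge1$ and $8\kappa/\beta_0\le\frac12$, the bounds on $\Pi$ and $D$ give $\Pi\le128\kappa W+8\kappa S^2A+\frac12(\Lambda+\Pi)$. Rearranging and applying (10),
$$\Pi\le257\Lambda+\frac X{16}+16\kappa S^2A.$$

**Conclusion.** Substituting this into (9) and rearranging,
$$X\le4LmS^2A+4128\Lambda+256\kappa S^2A.$$
The choice of $m$ gives $L^2mS^2A=O(Z)$, and $\kappa\le L\sqrt S$ gives $L\kappa S^2A\le Z$. Hence $LX=O(Z+L\Lambda)=O(\mathbb E\,\Gamma_{\tau+1})$. ∎

### B.5 Proof of Proposition 5.4

Let $\tau'$ be the smaller of $\tau$ and the last good episode. It is admissible. By (8), $\mathbb E\sum_{t\le\tau'}G_t(s,a)\ge-1$ at every pair. Since $q^\pi$ is deterministic and has total mass $L$, Lemmas 3.1(a) and 5.3 give
$$\mathbb E\sum_{t\le\tau'}\big(\ell_t(\pi_t)-\ell_t(\pi)\big)\le L\,\mathbb E\sum_{t\le\tau'}b_t+L^2=O(\mathbb E\,\Gamma_{\tau'+1}).$$
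By Lemma 5.1, the episodes in $(\tau',\tau]$ contribute at most $LT\cdot\frac1{LT}=1$ in expectation. Finally, $1\le\Gamma_{\tau'+1}\le\Gamma_{\tau+1}$. ∎

## Appendix C. Self-bounding and the Main Theorems

### C.1 Proof of Lemma 5.5

Squaring the update of $\beta$ gives $\beta_{t+1}^2\le\beta_t^2+3\kappa c_t|\sigma_t|/\iota$. Let $v(s,a)=\mathbb E\sum_{t\le\tau}c_t|\sigma_t(s,a)|$. Since $\kappa\le L\sqrt S$, we have $L\iota SA\beta_0=O(Z)$. By Jensen's inequality,
$$\mathbb E\,\Gamma_{\tau+1}\le O(Z)+L\sqrt{3\kappa\iota}\sum_{s,a}\sqrt{v(s,a)}.\tag{12}$$

**Adversarial world.** We have $\sum_{s,a}|\sigma_t|\le2L$ and $L\,\mathbb E_tc_t=\ell_t(\pi_t)$. So $\sum_{s,a}v(s,a)\le2(\mathrm{Reg}_T+\mathcal L^\star)$. The Cauchy–Schwarz inequality in (12) gives the first claim.

**Stochastic world.** We have $\mathbb E_t|\sigma_t(s,a)|\le2p_t(s)\pi_t(a|s)(1-\pi_t(a|s))$ and $p_t(s)\pi_t(a|s)\le q^{\pi_t}(s,a)$. Therefore
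$$v(s,a)\le2n(s,a),\qquad v(s,\pi^\star(s))\le2\sum_{a\ne\pi^\star(s)}n(s,a).$$
By subadditivity of the square root, Cauchy–Schwarz and (1),
$$L\sqrt\iota\sum_{s,a}\sqrt{v(s,a)}\le2\sqrt2\,L\sqrt\iota\sum_s\sum_{a\ne\pi^\star(s)}\sqrt{n(s,a)}\le2\sqrt{2U(\mathrm{Reg}_T+C)}.$$
Substituting into (12) gives the second claim. ∎

### C.2 Proof of Theorem 4.1

We may assume $\mathrm{Reg}_T\ge0$. Proposition 5.4 with $\tau=T$ gives
$$\mathrm{Reg}_T=O(\mathbb E\,\Gamma_{\tau+1}).\tag{13}$$
For nonnegative numbers and a universal constant $K$, the AM–GM inequality shows that
$$y\le K\big(Z+\sqrt{\alpha(y+M)}\big)\quad\text{implies}\quad y=O\big(Z+\alpha+\sqrt{\alpha M}\big).$$
Apply this with $y=\mathrm{Reg}_T$ to the two bounds of Lemma 5.5. The choice $\alpha=\kappa L^2SA\iota\le Z$, $M=\mathcal L^\star$ gives the adversarial bound. The choice $\alpha=\kappa U$, $M=C$ gives the stochastic bound. ∎

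### C.3 Proof of Theorem 4.2

Let $\tau$ be the number of episodes played by Algorithm 1. It is admissible, because $\Gamma_t$ is computed before episode $t$.

Condition on the whole loss sequence and on the first $\tau$ episodes. The environment is oblivious, so $\mathsf{ALG}$ faces a fixed sequence of $T-\tau$ losses. Padding this sequence with zero losses up to length $T$ does not change the regret. The conditional expected regret of $\mathsf{ALG}$ against any policy is therefore $O(R)$. With Proposition 5.4,
$$\mathrm{Reg}_T=O\big(\mathbb E\,\Gamma_{\tau+1}+R\Pr[\tau<T]\big).\tag{14}$$

If $\tau<T$, then $\Gamma_{\tau+1}>R$. So $R\Pr[\tau<T]\le\mathbb E\,\Gamma_{\tau+1}$, and (13) holds for Algorithm 2. Lemma 5.5 applies to this learner, so the argument of Appendix C.2 proves both bounds of Theorem 4.1.

It remains to show $\mathrm{Reg}_T=O(R)$. If $\Gamma_1>R$, only $\mathsf{ALG}$ is run and the bound is immediate. Otherwise $\tau\ge1$ and $\Gamma_\tau\le R$. Then (F2) gives $\Gamma_{\tau+1}\le2R$, and the bound follows from (14). ∎
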